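# The optimal rate for prediction with linear submodels of high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $y$ depends linearly on $d$ regressors, which are an affine image of independent variables, and is predicted from $p$ linear combinations of them. Steinberger and Leeb (2019) showed that, for most orientations of the design, the relative excess risk of the best linear predictor over the Bayes predictor is $O((p/\log d)^{5/6})$, whatever the regression coefficients. Under weaker assumptions, we prove the bound $O(p/d)$ for all $p<d$, outside a set of orientations of measure $O(e^{-c\sqrt{pd}})$. The rate and the order of the exponent are both optimal. As a consequence, the bound holds simultaneously for all subsets of the regressors. Only bounded marginal densities and six moments are required.

## 1. Introduction

Omitting variables from a linear model usually makes the regression function nonlinear. Steinberger and Leeb (2019), henceforth SL, showed that ignoring this nonlinearity typically costs little if the number $p$ of retained variables is small compared to $\log d$, where $d$ is the size of the full model. This requires $d$ to be exponential in $p$, and their Remark 3.3 suggests that the bounds are not tight.

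We determine the correct order. The relative cost is at most a constant times $p/d$, and for skewed variables an explicit quadratic predictor gains that much. We also find the order of the large deviations of this cost, and we improve SL's bound for conditional risks.

Approximate linearity of conditional means goes back to Hall and Li (1993) and was developed by Leeb (2013) and Steinberger and Leeb (2018). The last of these is the origin of the condition on $p/\log d$, which persists in Leeb and Steinberger (2019). To our knowledge, SL's bound is the best published one for this problem. Without independence, a logarithmic restriction is unavoidable for Gaussian approximation of random projections (Meckes, 2012; Reeves, 2016). With independence and a Poincaré inequality, much stronger information-theoretic limit theorems hold; see Artstein et al. (2004), Johnson and Barron (2004), Bubeck and Ganguly (2018) and Maitre (2026). Our variables need not satisfy a Poincaré inequality or have finite Fisher information, and our proof involves no Gaussian approximation.

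Section 2 describes the setting, and Section 3 states the results. Section 4 explains the proof and credits the ideas it borrows. Section 5 constructs the quadratic predictors, Section 6 treats model selection, and Section 7 contains further remarks. The theorems are proved in the Appendix.

## 2. Overview

Following SL, let

$$y=\vartheta+\theta'z+\epsilon,\qquad z=\mu+\Sigma^{1/2}RZ,\qquad x=M'z .$$

Here $\Sigma$ is positive definite, $R$ is an orthogonal $d\times d$ matrix, and $M$ is a $d\times p$ matrix of rank $p<d$. The error $\epsilon$ is centered, square integrable and independent of $Z$. The density $f$ of $Z$ lies in the class $\mathcal F_{d,k}(D,E)$. This means that the components of $Z$ are independent, with mean zero, variance one, densities bounded by $D$, and absolute moments up to order $k$ bounded by $E$. Write $\nu_d$ for the Haar probability measure on the orthogonal group.

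Let $\mathcal R_L$ and $\mathcal R_N$ be the mean squared errors of the best linear predictor of $y$ from $x$ and of $\mathbb E[y|x]$. Let $\mathcal R_L(x)$ and $\mathcal R_N(x)$ be their conditional versions given $x$. With the convention $0/0=1$, put

$$\Delta=\sup_{\theta,\mathcal L(\epsilon)}\Big(1-\frac{\mathcal R_N}{\mathcal R_L}\Big),\qquad H=\sup_{\theta,\mathcal L(\epsilon)}\mathbb E\Big|\frac{\mathcal R_L(x)}{\mathcal R_L}-1\Big| .$$

For fixed $M,\Sigma,f$, these are functions of $R$, with $\Delta\le1$ and $H\le 2$.

Let $G$ be any $d\times p$ matrix with the same column space as $R'\Sigma^{1/2}M$. Conditioning on $x$ is the same as conditioning on $G'Z$. The residual of the best linear predictor is $v'Z+\epsilon$, where $v$ runs through $\ker G'$ as $\theta$ varies. Hence

$$\Delta=\sup_v\mathbb E\big(\mathbb E[v'Z|G'Z]\big)^2,\qquad H=\sup_v\mathbb E\big|\mathbb E[(v'Z)^2|G'Z]-1\big|,\tag{1}$$

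with suprema over unit vectors $v\in\ker G'$.

Theorem 3.1(i) of SL and our Theorem 3.1(i) compare as follows.

| | Moments | Bound on $\Delta$ | Measure of exceptional $R$ |
|---|---|---|---|
| SL | 12 | $O((p/\log d)^{5/6})$ | $O(d^{-(1-c_1p/\log d)/12})$ |
| This paper | 6 | $O(p/d)$ | $O(e^{-c\sqrt{pd}})$ |

## 3. Main results

**Theorem 3.1.** *For $D,E\ge1$ there are positive constants $K,L,c$, depending only on $D$ and $E$, such that the following holds for all $1\le p<d$ and all $M$ and $\Sigma$.*

(i) *If $f\in\mathcal F_{d,6}(D,E)$ and $t\ge Kp/d$, then*

$$\nu_d(\Delta>t)\le L\,e^{-cd\sqrt t}.$$

(ii) *If $f\in\mathcal F_{d,4}(D,E)$ and $t\ge K(p+\log d)/d$, then the set $\mathbb V_t=\{R:\Delta+H^2\le t\}$ satisfies $\nu_d(\mathbb V_t^c)\le Le^{-cdt}$. For $R\in\mathbb V_t$ and $s>0$,*

$$\sup_{\theta,\mathcal L(\epsilon)}\mathbb P\Big(1-\frac{\mathcal R_N(x)}{\mathcal R_L(x)}>s\Big)\le\frac{2t}{s}+2\sqrt t .$$

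Theorem 3.1(ii) of SL bounds the last probability by $\sqrt2\,d^{-1/12}s^{-1/2}+K_2\,p/\log d$, assuming twenty moments. Part (ii) shows that four moments and $p/d\to0$ suffice for both risk ratios to tend to one.

Part (i) cannot be improved, apart from its constants.

**Theorem 3.2.** *Let $f\in\mathcal F_{d,4}(D,E)$, suppose that $\mathbb EZ_j^3=\kappa\ne0$ for all $j$, and set $\gamma=\kappa^2/(E+1)$. For all $M$ and $\Sigma$:*

(i) *We have $\nu_d\big(\Delta\ge\gamma p/(2d)\big)\ge1-30p/d$. If $p\le d/2$, then $\int\Delta\,d\nu_d\ge\gamma p/(12d)$.*

(ii) *If $2p/d\le s\le1/8$, then $\nu_d(\Delta\ge\gamma s^2/2)\ge\frac14e^{-4ds}$.*

Thus, for identically distributed skewed components with a bounded density and six moments, $\int\Delta\,d\nu_d$ is of exact order $p/d$ throughout $1\le p\le d/2$.

## 4. Outline of proof

SL bound (1) through the Euclidean norm of the nonlinear part of $\mathbb E[Z|G'Z]$, which adds up the errors in all directions. We bound the worst direction directly, taking $G$ to be a Gaussian matrix with rows $g_j'$.

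If $X=G'Z$ has a smooth density $\phi$, define

$$\eta_j(x)=\mathbb E[Z_j|X=x]+g_j'\nabla\log\phi(x).\tag{2}$$

For $G'v=0$ we have $\mathbb E[v'Z|X]=\sum_jv_j\eta_j(X)$. We split this sum into blocks, and for each block we treat other blocks as additive noise. There are three steps.

First, the noise is smooth even when the marginal densities are not: its Fisher information matrix is bounded, except with exponentially small probability (Lemma A.2). The proof averages a Fourier transform over directions, in the tradition of Kaufman (1968), and needs the sharp Hausdorff–Young constant of Beckner (1975). Lemma A.1 localizes an inequality of Glaeser (1963). Lemma A.3 is essentially known; it combines the convolution bound of Bobkov, Chistyakov and Götze (2014, Section 6) with the argument of Lions and Villani (1995).

Second, we write the noise density as a square and subtract an antisymmetric term before applying the Cauchy–Schwarz inequality (Lemma A.4). This removes the denominator $\phi$, and Plancherel's identity leaves a sum of independent variables. The device adapts the purification bounds for quantum Fisher information of Fujiwara and Imai (2008) and Escher, de Matos Filho and Davidovich (2011).

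Third, the mean of that sum is governed by a random kernel matrix (Lemma A.5). As in El Karoui (2010), we separate the linear part of the kernel from a nearly diagonal remainder.

## 5. Explicit analysis of quadratic predictors

Consider the setting of Theorem 3.2, and let $P$ be the orthogonal projection onto the column space of $G$. If $B=PBP\neq0$ is symmetric, then $Z'BZ$ is a function of $x$. By independence,

$$\operatorname{Cov}(v'Z,Z'BZ)=\kappa\sum_jv_jB_{jj},$$

$$\operatorname{Var}(Z'BZ)=\sum_jB_{jj}^2(\mathbb EZ_j^4-1)+2\sum_{j\ne k}B_{jk}^2\le(E+1)\|B\|_F^2 .$$

Regressing $v'Z$ on $Z'BZ$ therefore gives, for every unit vector $v$ with $Pv=0$,

$$\Delta\ge\gamma\,\Big(\sum_jv_jB_{jj}\Big)^2\Big/\|B\|_F^2.\tag{3}$$

The choice $B=P$ adds a single regressor, the squared Mahalanobis norm of $x-\mathbb Ex$. We show in the Appendix that this already attains the order $p/d$.

## 6. Regarding several submodels and model selection

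The union bound in Section 6 of SL covers at most about $d^{1/12}$ submodels. Theorem 3.1 covers all subsets of the regressors.

**Corollary 6.1.** *Let $f\in\mathcal F_{d,6}(D,E)$ and fix $\Sigma$. There are $K',L'$, depending only on $D$ and $E$, and a set of matrices $R$ of measure at least $1-L'e^{-\sqrt d}$, on which*

$$\mathcal R_N(M)\ge(1-K'p/d)\,\mathcal R_L(M)$$

*simultaneously for all $p<d$, all matrices $M$ selecting $p$ components of $z$, all $\theta$ and all $\mathcal L(\epsilon)$.*

*Proof.* There are $\binom dp\le(ed/p)^p\le e^{2\sqrt{pd}}$ subsets of size $p$. Choose $K'\ge K$ with $c\sqrt{K'}\ge3$. By Theorem 3.1(i), the exceptional set has measure at most $L\sum_{p\ge1}e^{-\sqrt{pd}}$. Now use $\sqrt{pd}\ge\sqrt p+\sqrt d-1$. ∎

In particular, the best linear function of $p$ regressors has nearly the same risk as the best measurable function of any $p$ regressors, whenever $p/d$ is small.

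## 7. Additional remarks

**Remark 7.1.** The density assumption cannot simply be dropped. If the $Z_j$ are random signs, then $G'Z$ determines $Z$ for almost every $G$, so $\Delta=1$ even for $p=1$.

**Remark 7.2.** The improvement carries over to least squares. In SL's proof of their Theorem 3.4(i), the restriction on $R$ enters only through the bound on $1-\mathcal R_N/\mathcal R_L$ in their display (17). That theorem therefore holds on $\{\Delta\le Kp/d\}$, with $Kp/d$ in place of $K_1(p/\log d)^{5/6}$.

**Remark 7.3.** We do not claim that the constants, the moment conditions or Theorem 3.1(ii) are optimal. Faster rates may hold for symmetric components.

## Appendix: Proofs of Section 3

Under $\nu_d$, the column space of $R'\Sigma^{1/2}M$ is uniformly distributed. By (1), we may thus let $G$ have independent rows $g_j'$ with $g_j\sim N(0,I_p/d)$. The symbols $\mathbf P,\mathbf E$ refer to $G$, while $\mathbb P,\mathbb E$ refer to all other variables with $G$ fixed.

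Put $h=p/d$. Constants $C,c>0$ depend only on $D,E$ and may change from line to line. Dots denote derivatives of univariate functions, $\partial_u=u'\nabla$, and $\hat w(\xi)=\int e^{i\xi'x}w(x)\,dx$. The Fisher information matrix of a density $w$ is defined by $u'J(w)u=\int(\partial_uw)^2/w$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

By Gaussian concentration, a function of $G$ that is $a$-Lipschitz in the Frobenius norm exceeds its mean by more than $as$ with probability at most $e^{-ds^2/2}$. Both $|g_j|$ and

$$\Xi=\Big(\sum_{j\le d}(|g_j|-\sqrt h)_+^4\Big)^{1/4}$$

are 1-Lipschitz. We obtain, in turn,

$$\mathbf P(|g_j|>\sqrt h+s)\le e^{-ds^2/2},\qquad \mathbf E\,\Xi^4\le\frac8d,\qquad\mathbf P\big(\Xi>(8/d)^{1/4}+s\big)\le e^{-ds^2/2}.\tag{4}$$

Call an index $j$ *heavy* if $|g_j|>2\sqrt h$. Then

$$\sum_{j\text{ heavy}}|g_j|^4\le16\,\Xi^4.\tag{5}$$

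### A.1. Auxiliary results

**Lemma A.1.** *A positive probability density $q\in C^4(\mathbb R)$ satisfies*

$$\int\dot q^2/q\le C\Big(1+\int x^2q(x)\,dx+\sup|q^{(4)}|\Big).$$

*Proof.* Let $S=\sup|q^{(4)}|$. Fix $x$, and put $\delta=1/(1+|x|)$ and $m=\delta^{-1}\int_{x-\delta}^{x+\delta}q+\delta^4S$.

On $[-1,1]$, the function $s\mapsto q(x+\delta s)$ is a cubic polynomial plus a Taylor remainder. The remainder and its second derivative are bounded by $\delta^4S$, so the polynomial has $L^1$ norm at most $2m$. As all norms on cubic polynomials are equivalent, $q(x)\le Cm$ and $\delta^2|\ddot q|\le Cm$ on $[x-\delta,x+\delta]$.

Since $q(x\pm s\delta)\ge0$, we get $s\delta|\dot q(x)|\le q(x)+Cms^2$ for $0<s\le1$. Taking $s^2=q(x)/(Cm)$ yields

$$\frac{\dot q(x)^2}{q(x)}\le4C\Big(\delta^{-3}\int_{x-\delta}^{x+\delta}q(y)\,dy+\delta^2S\Big).$$

Integrate over $x$, using $\int\delta^2dx=2$ and $\int\delta^{-3}\mathbf 1\{|x-y|\le\delta\}\,dx\le32(1+|y|)^2$. ∎

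**Lemma A.2.** *Let $n\ge14p$, and let $V$ be a centered random vector in $\mathbb R^n$ with identity covariance and density at most $D^n$. Let $\Gamma$ be an $n\times p$ matrix with independent $N(0,1/n)$ entries. For fixed $\Gamma$, let $J$ be the Fisher information matrix of $\Gamma'V+\tau N$, where $0<\tau\le1$ and $N\sim N(0,I_p)$ is independent of $V$. Then $\mathbf P(\|J\|>C)\le e^{-n/7}$, where $\mathbf P$ refers to $\Gamma$ and $C$ does not depend on $\tau$.*

*Proof.* Put $m=n-p+1$ and $k=m/6$, so that $\max(2,p,n/7)\le k\le n$.

Fix the first $p-1$ columns of $\Gamma$. Choose an orthonormal basis of their span and extend it to $\mathbb R^n$. Let $Y$ consist of the first $p-1$ coordinates of $V$ in this basis, and let $\varphi$ be its density, with $\varphi=1$ if $p=1$. The other $m$ coordinates have conditional density $\varrho_Y\le D^n/\varphi(Y)$.

Let $g$ be the last column of $\Gamma$, and let $g_\perp\sim N(0,I_m/n)$ consist of its last $m$ coordinates. Given $Y$, the last component of $\Gamma'V+\tau N$ is independent of the others. Its conditional density $q_Y$ satisfies $|\hat q_Y(\omega)|\le|\hat\varrho_Y(\omega g_\perp)|$. Convexity of Fisher information, Lemma A.1 and Fourier inversion give

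$$J_{pp}\le\mathbb E\int\frac{\dot q_Y^2}{q_Y}\le C\Big(1+|g|^2+\mathbb E\int_{|\omega|\ge1}\omega^4|\hat\varrho_Y(\omega g_\perp)|\,d\omega\Big).\tag{6}$$

Beckner's (1975) inequality states that, for $k\ge2$, $1/k+1/l=1$ and $\varrho\in L^l(\mathbb R^m)$,

$$\|\hat\varrho\|_k\le(2\pi)^{m/k}\big(l^{1/l}k^{-1/k}\big)^{m/2}\|\varrho\|_l.$$

Here $l^{k/l}\le e$, and $\|\varrho\|_l^k\le\|\varrho\|_\infty$ for a probability density. Bounding the density of $\omega g_\perp$ by $(n/(2\pi\omega^2))^{m/2}$, we find

$$\big(\mathbf E_g|\hat\varrho_Y(\omega g_\perp)|^k\big)^{1/k}\le\Big(\frac{2\pi en}{k\omega^2}\Big)^{m/(2k)}\|\varrho_Y\|_\infty^{1/k}\le(14\pi e)^3D^7\,\omega^{-6}\varphi(Y)^{-1/k}.\tag{7}$$

For $p\ge2$, let $\chi(y)=\prod_{i<p}(\pi(1+y_i^2))^{-1}$. Hölder's inequality and the inequality of arithmetic and geometric means give

$$\mathbb E\varphi(Y)^{-1/p}\le\Big(\mathbb E\frac{\chi(Y)}{\varphi(Y)}\Big)^{1/p}\big(\mathbb E\chi(Y)^{-1/(p-1)}\big)^{1-1/p}\le2\pi.$$

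Since $k\ge p$, also $\mathbb E\varphi(Y)^{-1/k}\le2\pi$. Moreover, $\mathbf E|g|^{2k}\le3^k$ because $k\le n$. Minkowski's inequality, (6) and (7) now give $\mathbf EJ_{pp}^k\le C^k$.

By rotation invariance, $\mathbf E(u'Ju)^k\le C^k$ for each unit vector $u$. The unit sphere has a $1/4$-net with at most $9^p\le9^k$ points, and $\|J\|$ is at most twice the maximum of $u'Ju$ over this net. Hence $\mathbf E\|J\|^k\le(18C)^k$. Markov's inequality and $k\ge n/7$ finish the proof. ∎

In the next three lemmas, $w_1,w_2$ are densities on $\mathbb R^p$ with $\|J(w_i)\|\le\Lambda$, each being the convolution of a probability law with $N(0,\tau^2I_p)$. Constants may depend on $\Lambda$ but not on $\tau>0$. Set

$$w=w_1*w_2,\qquad\psi=\sqrt w,\qquad\Pi(d\xi)=(2\pi)^{-p}|\hat\psi(\xi)|^2d\xi .$$

Then $\Pi$ is a probability measure. Write $\|\cdot\|_{\Pi,r}$ for the norm in $L^r(\Pi)$.

**Lemma A.3.** *For $u\in\mathbb R^p$,*

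$$\int(\partial_u^2\psi)^2+\int\frac{(\partial_u\psi)^4}{\psi^2}\le\Lambda^2|u|^4.$$

*Consequently,*

$$\|u'\xi\|_{\Pi,4}\le\sqrt\Lambda\,|u|,\qquad\big\||\xi|\big\|_{\Pi,4}\le\sqrt{\Lambda p}.\tag{8}$$

*Proof.* Apply Cauchy–Schwarz to $\partial_u^2w=\partial_uw_1*\partial_uw_2$ and integrate. This gives $\int(\partial_u^2w)^2/w\le\Lambda^2|u|^4$. On the other hand,

$$\frac{(\partial_u^2w)^2}{w}=4\Big(\partial_u^2\psi+\frac{(\partial_u\psi)^2}\psi\Big)^2,\qquad\int\frac{(\partial_u\psi)^2\,\partial_u^2\psi}\psi=\frac13\int\frac{(\partial_u\psi)^4}{\psi^2}\ge0 .$$

The last identity follows by integrating $\partial_u((\partial_u\psi)^3/\psi)$. All terms are integrable, because each derivative of $w$, divided by $w$, is a conditional expectation of a polynomial in a Gaussian vector and so has all moments under $w$.

Plancherel's identity gives the first bound in (8). The second follows from the triangle inequality for $\sum_i\xi_i^2$ in $L^2(\Pi)$. ∎

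Now fix $A\subset\{1,\dots,d\}$ and vectors $g_j$, $j\in A$. Let $S=\sum_{j\in A}g_jZ_j$ and $X=S+W$, where $W$ has density $w$ and is independent of $(Z_j)_{j\in A}$. Put $\Psi=\Psi(x)=\psi(x-S)$. Then $X$ has density $\phi=\mathbb E\Psi^2$, and

$$\phi(x)\,\mathbb E[U|X=x]=\mathbb E[U\Psi^2]$$

for every integrable function $U$ of $(Z_j)_{j\in A}$. The right side may be differentiated under the expectation, since $\nabla w$ is bounded. Define $\eta_j$ by (2).

Let $\mathbb E_j$ denote integration over $Z_j$ alone, and set

$$\mathcal A_j\Psi=Z_j\,\mathbb E_j\Psi-\mathbb E_j[Z_j\Psi],\qquad T_j=Z_j\Psi+2\partial_{g_j}\Psi-\mathcal A_j\Psi .$$

The operator $\mathcal A_j$ is antisymmetric, so that

$$\mathbb E_j[\Psi\,\mathcal A_j\Psi]=0.\tag{9}$$

Finally, let $\delta_j=Z_j^*-Z_j$, where $Z_j^*$ is an independent copy of $Z_j$, and put

$$r_j(t)=\mathbb E[\delta_j\sin(t\delta_j)]-2t.$$

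This function is odd, and $\dot r_j(t)=\mathbb E[\delta_j^2(\cos(t\delta_j)-1)]$. For $f\in\mathcal F_{d,4}(D,E)$, which we assume from now on, it follows that

$$|\dot r_j(t)|\le C|t|,\qquad|r_j(t)|\le Ct^2.\tag{10}$$

**Lemma A.4.** *For $v\in\mathbb R^A$, put $Q(v)=\int\mathbb E\big(\sum_{j\in A}v_jT_j\big)^2dx$.*

(i) *We have*

$$\mathbb E\Big(\sum_{j\in A}v_j\eta_j(X)\Big)^2\le Q(v)\le C\sum_{j\in A}v_j^2|g_j|^2+\Big\|\sum_{j\in A}v_jr_j(g_j'\xi)\Big\|_{\Pi,2}^2 .$$

(ii) *If $j\in A$ and $\mathbb EZ_j^6\le E$, then $\mathbb E\eta_j(X)^2\le C|g_j|^4$.*

(iii) *If $j\in A$, then $\int\big|\mathbb E[Z_j\Psi\mathcal A_j\Psi]-\phi\big|\,dx\le C|g_j|$.*

*Proof.* (i) By (9), $\phi\eta_j=\mathbb E[\Psi T_j]$. Cauchy–Schwarz gives $\phi\,(\sum v_j\eta_j)^2\le\mathbb E(\sum v_jT_j)^2$, which proves the first inequality.

For the second, take Fourier transforms in $x$ and write $t_j=g_j'\xi$. We have $\hat\Psi=e^{i\xi'S}\hat\psi$, and the transform of $\mathcal A_j\Psi$ is $-\hat\Psi\,\mathbb E[\delta_je^{it_j\delta_j}|Z_j]$. Since $\mathbb E[\delta_j|Z_j]=-Z_j$,

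$$\hat T_j=\hat\Psi\,m_j,\qquad m_j=\mathbb E\big[\delta_j(e^{it_j\delta_j}-1)\,\big|\,Z_j\big]-2it_j .$$

For fixed $\xi$, the $m_j$ are independent. Their means are $ir_j(t_j)$, by symmetry of $\delta_j$, and their variances are at most $t_j^2\,\mathbb E\delta_j^4$. As $|\hat\Psi|=|\hat\psi|$, Plancherel's identity gives

$$Q(v)=\int\mathbb E\Big|\sum v_jm_j\Big|^2d\Pi\le\int\Big\{C\sum v_j^2t_j^2+\Big(\sum v_jr_j(t_j)\Big)^2\Big\}d\Pi .$$

Now apply (8).

(ii) Let $F(s)=\psi(x-sg_j)$, and put

$$a(x)=\mathbb EF(Z_j)^2,\qquad b(x)=\mathbb E\big[F(Z_j)\{Z_jF(Z_j)-2\dot F(Z_j)\}\big].$$

The functions $\phi$ and $\phi\eta_j$ are the convolutions of $a$ and $b$ with the law of $S-g_jZ_j$. By Cauchy–Schwarz, $\mathbb E\eta_j(X)^2\le\int b^2/a$.

Write $F(s)=a_0+a_1s+e(s)$, where $a_0=\psi(x)$ and $a_1=-\partial_{g_j}\psi(x)$. Set

$$\ell^2=a_0^2+a_1^2,\qquad\rho^2=\mathbb E\big[(1+Z_j^2)e(Z_j)^2+\dot e(Z_j)^2\big].$$

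On expanding $b$, the terms $2a_0a_1$ cancel, so $|b-a_1^2\,\mathbb EZ_j^3|\le C(\ell\rho+\rho^2)$.

If $\rho\le\ell/2$, then $\sqrt a\ge\ell/2$, and hence $b^2/a\le C(a_1^4/a_0^2+\rho^2)$. If $\rho>\ell/2$, then

$$b^2/a\le\mathbb E\{Z_jF(Z_j)-2\dot F(Z_j)\}^2\le C(\ell^2+\rho^2)\le C\rho^2 .$$

Taylor's formula in $L^2(dx)$ gives $\int e(s)^2dx\le s^4\int(\partial_{g_j}^2\psi)^2$ and $\int\dot e(s)^2dx\le s^2\int(\partial_{g_j}^2\psi)^2$. Using the sixth moment, we conclude that

$$\int\frac{b^2}a\le C\int\Big\{\frac{(\partial_{g_j}\psi)^4}{\psi^2}+(\partial_{g_j}^2\psi)^2\Big\}.$$

Lemma A.3 bounds this by $C|g_j|^4$.

(iii) With $\Psi^\circ=\Psi-\mathbb E_j\Psi$,

$$\mathbb E_j[Z_j\Psi\mathcal A_j\Psi]-\mathbb E_j\Psi^2=(\mathbb E_j\Psi)\,\mathbb E_j[Z_j^2\Psi^\circ]-(\mathbb E_j[Z_j\Psi^\circ])^2-\mathbb E_j(\Psi^\circ)^2 .$$

The right side has absolute value at most $C(\mathbb E_j\Psi^2)^{1/2}(\mathbb E_j(\Psi^\circ)^2)^{1/2}$. We have $\int\mathbb E\Psi^2dx=1$, and by Plancherel's identity and (8),

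$$\int\mathbb E(\Psi^\circ)^2dx=\int\operatorname{Var}(e^{it_jZ_j})\,d\Pi\le\int t_j^2\,d\Pi\le\Lambda|g_j|^2.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma A.5.** *Fix a probability measure $\Pi$ satisfying (8), and let $g_j$, $j\in A$, be independent $N(0,I_p/d)$ vectors. Define $\Xi_A$ like $\Xi$, with the sum restricted to $A$. With probability at least $1-e^{-d/2}$,*

$$\Theta:=\sup_{|v|\le1}\Big\|\sum_{j\in A}v_jr_j(g_j'\xi)\Big\|_{\Pi,2}\le C(\sqrt h+\Xi_A^2).$$

*Proof.* We first show that $\mathbf E\Theta\le C\sqrt h$. The mean of $\dot r_j$ under $N(0,s^2)$ is

$$c_j(s)=\mathbb E\big[\delta_j^2(e^{-s^2\delta_j^2/2}-1)\big].$$

It satisfies $c_j(0)=0$ and $|\dot c_j(s)|=s\,\mathbb E[\delta_j^4e^{-s^2\delta_j^2/2}]\le C\min(s,1/s)$. Decompose

$$r_j(g_j'\xi)=c_j(|\xi|/\sqrt d)\,g_j'\xi+\tilde r_j(\xi).$$

*The linear part.* Let $G_A$ be the matrix with rows $g_j'$, $j\in A$. The standard bound for Gaussian matrices gives $\mathbf E\|G_A\|\le1+\sqrt h\le2$. For $|v|\le1$, put $u_s=\sum v_j\dot c_j(s)g_j$, so that $|u_s|\le C\|G_A\|\min(s,1/s)$. Then

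$$\sum v_jc_j(|\xi|/\sqrt d)\,g_j'\xi=\int_0^\infty\mathbf 1\{|\xi|>s\sqrt d\}\,u_s'\xi\,ds.$$

By (8) and the inequalities of Minkowski, Hölder and Markov, the $L^2(\Pi)$ norm of this function is at most

$$\int_0^\infty\Pi(|\xi|>s\sqrt d)^{1/4}\|u_s'\xi\|_{\Pi,4}\,ds\le C\|G_A\|\sqrt h\int_0^\infty\min(1,s^{-2})\,ds .$$

The linear part thus contributes at most $C\sqrt h$ to $\mathbf E\Theta$.

*The remainder.* Its contribution to $\Theta$ is at most $\|\Omega\|^{1/2}$, where $\Omega_{jk}=\int\tilde r_j\tilde r_k\,d\Pi$. By (8), (10) and $|c_j(s)|\le Cs$,

$$\Omega_{jj}\le C(|g_j|^4+h|g_j|^2)\le C(h^2+\Xi_A^4).$$

So (4) gives $\mathbf E\max_j\Omega_{jj}\le Ch$.

As a function of the Gaussian variable $g_j'\xi$, the remainder $\tilde r_j(\xi)$ is the projection of $r_j$ onto the Hermite polynomials of degree at least two. This follows from oddness and Gaussian integration by parts. In particular, $\mathbf E\tilde r_j(\xi)^2\le C|\xi|^4/d^2$ by (10). The correlation of $g_j'\xi$ and $g_j'\zeta$ is $\xi'\zeta/(|\xi||\zeta|)$, so the Hermite expansion yields

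$$|\mathbf E\,\tilde r_j(\xi)\tilde r_j(\zeta)|\le\frac{(\xi'\zeta)^2}{|\xi|^2|\zeta|^2}\cdot\frac{C|\xi|^2|\zeta|^2}{d^2}=\frac{C(\xi'\zeta)^2}{d^2}.$$

For $j\ne k$, independence and (8) now give

$$\mathbf E\,\Omega_{jk}^2\le\frac C{d^4}\iint(\xi'\zeta)^4\,\Pi(d\xi)\Pi(d\zeta)\le\frac{Cp^2}{d^4}.$$

The off-diagonal part of $\Omega$ therefore has expected Frobenius norm at most $Ch$. Hence $\mathbf E\|\Omega\|\le Ch$ and $\mathbf E\Theta\le C\sqrt h$.

*Concentration.* By (8) and (10), for $a,b\in\mathbb R^p$,

$$\|r_j(a'\xi)-r_j(b'\xi)\|_{\Pi,2}\le C(|a|+|b|)\,|a-b|.\tag{11}$$

Define $\bar\Theta$ like $\Theta$, with each $g_j$ replaced by the nearest point of the centered ball of radius $2\sqrt h$. This changes only the heavy rows. By (5), (11) and Cauchy–Schwarz, $|\Theta-\bar\Theta|\le C\Xi_A^2$, and so $\mathbf E\bar\Theta\le C\sqrt h$.

The nearest-point map is a contraction, so (11) also shows that $\bar\Theta$ is $C\sqrt h$-Lipschitz in $G_A$. Gaussian concentration gives $\bar\Theta\le C\sqrt h$ with probability at least $1-e^{-d/2}$. ∎

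### A.2. Proof of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Since $\Delta+H^2\le5$, we may assume that $t\le5$ and, by taking $K$ large, that $d\ge56p$.

*Smoothing.* For $0\le\tau\le1/3$, let $X=G'Z+\tau(N_1+N_2)$, where $N_1,N_2$ are standard Gaussian vectors independent of each other and of $Z$. Define $\Delta_\tau$ and $H_\tau$ as in (1), but conditioning on $X$. For square integrable $U$,

$$\mathbb E(\mathbb E[U|X])^2=\sup_F\mathbb E[2UF(X)-F(X)^2],\qquad\mathbb E\big|\mathbb E[U|X]\big|=\sup_{|F|\le1}\mathbb E[UF(X)],$$

where $F$ ranges over bounded continuous functions. Thus $\Delta_\tau$ and $H_\tau$ are lower semicontinuous in $(G,\tau)$ for $G$ of full rank, and in particular measurable. By Fatou's lemma, it suffices to prove the tail bounds for each $\tau>0$, with constants independent of $\tau$.

*A good event.* Partition $\{1,\dots,d\}$ into four blocks $I_1,\dots,I_4$, each of size at least $\lfloor d/4\rfloor\ge\max(14p,d/5)$. Apply Lemma A.2 to each block, after rescaling by $(d/|I_a|)^{1/2}\le\sqrt5$. Outside an event of probability at most $4e^{-d/35}$, all four vectors $\sum_{j\in I_a}g_jZ_j+\tau N_1$ have Fisher information matrices of norm at most some $\Lambda=\Lambda(D)$.

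Let $A$ be any of the six unions of two blocks. Then $X=\sum_{j\in A}g_jZ_j+W$, where $W$ is the sum of the other two block sums, each with its own Gaussian noise. This is the setting of Lemmas A.3 and A.4. The functions $\phi$ and $\eta_j$ do not depend on the choice of $A$.

The measure $\Pi$ depends only on the rows outside $A$. Lemma A.5 therefore applies conditionally on those rows, whenever their two blocks satisfy the information bound. Together with Lemma A.4(i), this gives an event $\mathcal G$ with $\mathbf P(\mathcal G^c)\le10e^{-d/35}$, on which the four information bounds hold and

$$Q(v)\le C\Big(\sum_{j\in A}v_j^2|g_j|^2+h+\Xi^4\Big)\tag{12}$$

for all six sets $A$ and all $v\in\mathbb R^A$ with $|v|\le1$.

*Part* (i). Work on $\mathcal G$, and let $v$ be a unit vector with $G'v=0$. Then $\mathbb E[v'Z|X]=\sum_jv_j\eta_j(X)$. Split this sum according to $A=I_1\cup I_2$ and $A=I_3\cup I_4$, and split each half into heavy and other indices.

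By Lemma A.4(i) and (12), the indices that are not heavy contribute at most $C(h+\Xi^4)^{1/2}$ to the $L^2$ norm. By Lemma A.4(ii) and (5), the heavy indices contribute at most

$$C\sum_{j\text{ heavy}}|v_j||g_j|^2\le C\,\Xi^2 .$$

Hence $\Delta_\tau\le C(h+\Xi^4)$ on $\mathcal G$. For $Kh\le t\le5$ with $K$ large, (4) gives

$$\mathbf P(\Delta_\tau>t)\le10e^{-d/35}+e^{-cd\sqrt t}.$$

As $t\le5$, this proves (i).

*Part* (ii). Put $\sigma^2=h+\Xi^4+\max_j|g_j|^2$. On $\mathcal G$, Lemma A.4(i) and (12) give $\Delta_\tau\le C\sigma^2$, using only four moments.

To bound $H_\tau$, take $v$ as before and set

$$U_a=\sum_{j\in I_a}v_jZ_j,\qquad u_a=\sum_{j\in I_a}v_jg_j,\qquad\phi_b(x)=\phi(x)\,\mathbb E[U_b|X=x].$$

For each pair $a,b\in\{1,\dots,4\}$, choose $A\supset I_a\cup I_b$ and use the corresponding $\Psi$ and $T_j$. Then $\phi_b=\mathbb E[U_b\Psi^2]$, and so

$$\phi\,\mathbb E[U_aU_b|X=x]+\partial_{u_a}\phi_b=\mathbb E\Big[U_b\Psi\sum_{j\in I_a}v_jT_j\Big]+\sum_{j\in I_a}v_j\,\mathbb E[U_b\Psi\mathcal A_j\Psi].\tag{13}$$

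Since $\int\mathbb E[U_b^2\Psi^2]\,dx\le1$, Cauchy–Schwarz and (12) bound the $L^1(dx)$ norm of the first term on the right by $C\sigma$.

By (9), the second term vanishes for $a\ne b$, and for $a=b$ it equals $\sum_{j\in I_a}v_j^2\,\mathbb E[Z_j\Psi\mathcal A_j\Psi]$. By Lemma A.4(iii), this is within $C\sigma$ of $\phi\sum_{j\in I_a}v_j^2$ in $L^1(dx)$.

Now sum (13) over $a$ and $b$. The derivative terms cancel because $\sum_au_a=G'v=0$. We obtain

$$\mathbb E\big|\mathbb E[(v'Z)^2|X]-1\big|\le C\sigma.$$

Hence $\Delta_\tau+H_\tau^2\le C\sigma^2$ on $\mathcal G$. For $K(p+\log d)/d\le t\le5$ with $K$ large, (4) gives

$$\mathbf P(\Delta_\tau+H_\tau^2>t)\le10e^{-d/35}+e^{-cd\sqrt t}+d\,e^{-cdt}.$$

Since $dt\ge K\log d$, the right side is at most $Le^{-cdt}$ after enlarging $K$ and decreasing $c$.

For the last claim, we may assume $\mathcal R_L>0$. The variable $\mathcal R_L(x)-\mathcal R_N(x)$ is nonnegative, with mean at most $\Delta\mathcal R_L$. By Markov's inequality, the probability in question is at most

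$$\mathbb P\big(\mathcal R_L(x)-\mathcal R_N(x)>s\mathcal R_L/2\big)+\mathbb P\big(\mathcal R_L(x)<\mathcal R_L/2\big)\le\frac{2\Delta}s+2H.\qquad∎$$

**Proof of Theorem 3.2.** Let $\ell=(P_{11},\dots,P_{dd})'$. Each $\ell_j$ has the $\mathrm{Beta}(p/2,(d-p)/2)$ distribution, and $|\ell|^2\ge p^2/d$. Conjugating $P$ by a diagonal sign matrix preserves its law and leaves $\ell$ unchanged.

(i) Taking $B=P$ in (3) and optimizing over $v$ gives $\Delta\ge\gamma(|\ell|^2-\ell'P\ell)/p$. By sign symmetry,

$$\mathbf E\,\ell'P\ell=d\,\mathbf E\ell_1^3=\frac{p(p+2)(p+4)}{(d+2)(d+4)}\le\frac{15p^3}{d^2}.$$

Markov's inequality shows that $\ell'P\ell\le p^2/(2d)$ with probability at least $1-30p/d$. This gives the first claim. For $p\le d/2$,

$$\mathbf E\Delta\ge\frac{\gamma d}p\,\mathbf E[\ell_1^2(1-\ell_1)]=\gamma\,\frac{(p+2)(d-p)}{(d+2)(d+4)}\ge\frac{\gamma p}{12d}.$$

(ii) Let $e_1$ be the first coordinate vector. Take $B=Pe_1e_1'P$ and $v=(I_d-P)e_1/\sqrt{1-\ell_1}$. Then $\|B\|_F=\ell_1$ and

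$$\sqrt{1-\ell_1}\,\sum_jv_jB_{jj}=(1-\ell_1)\ell_1^2-\sum_{j\ge2}P_{1j}^3 .$$

Given $\ell_1$, the last sum is symmetrically distributed. By (3), $\Delta\ge\gamma\ell_1^2(1-\ell_1)$ with conditional probability at least $1/2$.

Since $s\ge2p/d$, Markov's inequality gives $\mathbf P(\ell_1\le s)\ge1/2$. The density of $\sqrt{\ell_1}$ is proportional to $y^{p-1}(1-y^2)^{(d-p-2)/2}$. For $0\le y\le\sqrt s$, its value at $y+\sqrt s$ is at least $(1-4s)^{d/2}\ge e^{-4ds}$ times its value at $y$. Therefore $\mathbf P(s\le\ell_1\le4s)\ge e^{-4ds}/2$. On this event, $\ell_1^2(1-\ell_1)\ge s^2/2$. ∎
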